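\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm d}

\begin{document}
\title{Extrapolating into the Extremes Efficiently: The Price of Univariate Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilities of extreme space-time events are often extrapolated by projecting the data onto one variable and fitting a generalized Pareto distribution. We determine how much information this discards. To do so, we derive the semiparametric efficiency bound for the marginal parameters of the multivariate peaks-over-threshold model when the dependence in space and time is completely unknown. After an explicit linear change of coordinates, the efficient information equals the location-scale Fisher information of the exceedance law. A closed-form minimum distance estimator attains the bound at every dependence structure, smooth or singular. For common margins, the optimal variance for the shape $\gamma$ is $\gamma^2+1/\cI$ per extreme episode, where $\cI$ is the Fisher information for scale of the array of excesses. Projection estimators have variance at least $(1+\gamma)^2$, and the two values agree only if all excesses within an episode are equal. For strongly dependent H\"usler--Reiss data at $25$ sites with $\gamma=0.2$, their ratio exceeds $20$. We also show that fitting the margins site by site is efficient only in degenerate cases.
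\end{abstract}

\noindent MSC: 62G32, 62G20, 62F12.

\tableofcontents

\section{Introduction}

The probability of an extreme event that involves many sites and several days can be estimated in two ways. One may model the joint tail of the observations. Alternatively, one may reduce the event to a single variable and extrapolate with a generalized Pareto distribution (GPD).

\citet{BH} took the second route for all six targets of the EVA 2025 Data Challenge. They count how often an event occurs at level $q$ and fit a GPD survival function to this count curve in $L_2$. The method was competitive with multivariate models, and they propose it as a way to bypass multivariate extreme value statistics. Their benchmark for efficiency is the univariate maximum likelihood estimator (MLE), whose variance for the shape is $(1+\gamma)^2$. This leaves open whether the projection itself loses anything. Can a statistician who knows nothing about the dependence do better by keeping the multivariate data?

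The answer is yes, except in one degenerate case. The reason is easiest to see for common margins $(\gamma,\sigma)$. In an episode with peak $M$, the gaps between the peak and the other values scale like $\sigma+\gamma M$, whatever the dependence is. The spread of the episodes therefore carries information on $\gamma$ that the peaks do not contain.

Our contribution has two parts. First, we solve the efficiency problem for arbitrary margins with shapes above $-1/2$ and arbitrary dependence. Theorem~\ref{thm:lower} gives the local asymptotic minimax bound, and Theorem~\ref{thm:upper} gives one estimator that attains it everywhere. Neither needs a density. Second, we compute the price of projection. The optimal variance is $\gamma^2+1/\cI$ (Theorem~\ref{thm:common}), whereas fitting count curves and averaging the fits cannot go below $(1+\gamma)^2$ (Theorem~\ref{thm:barrier}). For $\gamma\ge0$, the same two variances govern the extrapolated probabilities (Corollary~\ref{cor:extra}). Theorem~\ref{thm:mle} characterizes when the usual site-wise MLEs are efficient.

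The comparison of the univariate ``structure variable'' approach with the multivariate one goes back to \citet{CT} and \citet{BT}, who use parametric dependence models. In such models, joint fitting is known to improve the marginal estimates; see \citet{Shi}, \citet{Barao} and \citet{DEO}. Without a dependence model, improvements have come from pooling marginal estimators \citep{DC,DPS} or from longer related series \citep{AE}. Univariate minimax bounds are given by \citet{Drees}. Closest to our setting is \citet{DH}, where the dependence is nonparametric. They show that the error of an estimated failure probability is typically dominated by that of the marginal estimators, which they take as given. We are not aware of an earlier efficiency bound for those estimators in the multivariate threshold model with unknown dependence.

Two of our tools are borrowed. The variational form of Fisher information is due to \citet{Huber}; see \citet{RR} for scale. The estimator is a regularized generalized method of moments \citep{Hansen,CF} applied to a Stein-type identity, in the spirit of \citet{Barp}. Efficiency bounds for moment models \citep{Chamberlain} do not give our lower bound directly, because the competing laws must satisfy infinitely many restrictions exactly. Constructing these laws is the main step of the proof.

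Section~\ref{sec:meth} sets up the model, the bound and the estimator. Section~\ref{sec:appl} applies them to targets of the kind posed in the challenge. The appendices contain the proofs and the comparison to the site-wise MLE.

\section{Methods}\label{sec:meth}

Let $\xi_{t,j}$ be the observation on day $t$ at site $j\in[d]=\{1,\dots,d\}$. We write $Pf$ for $\int f\diff P$, and $h^2(m,m')=\int(\sqrt{\mathrm dm}-\sqrt{\mathrm dm'})^2$ for the squared Hellinger distance between finite measures. Formulas at $\gamma=0$ are read as limits.

\subsection{From events to episodes}

Fix high thresholds $u_j$ and units $s_j>0$. A stretch of days that contains an exceedance yields the array of excesses $(\xi_{t,j}-u_j)_+/s_j$. Accordingly, an \emph{episode} is an array $x\in[0,\infty)^{\mathbb Z\times[d]}$ whose number $\#x$ of non-zero entries is finite and positive. Arrays that differ by a time shift are identified. The set $\bS$ of episodes is a standard Borel space. Functions on $\bS$ are extended by $f(0)=0$. If days are independent, episodes last one day and are simply vectors of excesses.

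\subsection{Peaks-over-Threshold Framework}

For $\theta=(\gamma_j,\sigma_j)_{j\in[d]}$, put $\varphi_j(y)=\sigma_j(e^{\gamma_jy}-1)/\gamma_j$. This is the level that a $\mathrm{GPD}(\gamma_j,\sigma_j)$ variable exceeds with probability $e^{-y}$. Raising the thresholds to these levels and rescaling acts on episodes and on measures by
\[
(D_y^\theta x)_{t,j}=e^{-\gamma_jy}\big(x_{t,j}-\varphi_j(y)\big)_+,\qquad (R^\theta_ym)f=e^y\,m(f\circ D_y^\theta),\qquad y\ge0.
\]
Both are semigroups in $y$. We drop the superscript when it is clear. The model is
\[
\cP_\theta=\big\{P\text{ a probability law on }\bS:\ R^\theta_yP=P\text{ for all }y\ge0,\ \ P(\#x)^4<\infty\big\}.
\]
For one-day episodes, these are the multivariate GPDs, censored at the thresholds \citep[(T2) and Theorem 1]{RSW}. In general, they are the threshold-stable laws of clusters of extremes. The dependence is not restricted in any other way.

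The parameter ranges over $\Theta=H\cap((-1/2,\infty)\times(0,\infty))^d$, where $H\subset\R^{2d}$ is a linear subspace. This covers free margins, a common shape, and common margins. Throughout, we fix $\theta\in\Theta$ and a law $P\in\cP_\theta$ under which each site has an exceedance with positive probability.

\subsection{The efficiency bound}

For finite $K\subset\mathbb Z\times[d]$, let $\mathcal G_K$ consist of the smooth functions $g$ on $[0,\infty)^K$ with bounded support and $g(0)=0$ such that, for some $\delta>0$, $\partial g/\partial x_i=0$ whenever $x_i\le\delta$. The space $\cT$ of test functions is the linear span of the sums
\[
f_g(x)=\sum_{t\in\mathbb Z}g\big((x_{t+s,j})_{(s,j)\in K}\big),\qquad g\in\mathcal G_K,\quad K\text{ finite}.
\]
For $c=(c_j^\gamma,c_j^\sigma)_j\in\R^{2d}$, define
\[
\partial_cf(x)=\sum_{t,j}(c_j^\sigma+c_j^\gamma x_{t,j})\frac{\partial f}{\partial x_{t,j}}(x),\qquad
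\cF(c)=\sup_{f\in\cT}\big\{2P\partial_cf-Pf^2\big\}\in[0,\infty].
\]
Thus $\cF(c)$ is the Fisher information of $P$, in Huber's form, for shifting site $j$ at rate $c_j^\sigma$ and rescaling it at rate $c_j^\gamma$. It is finite if and only if $P\partial_cf=P(\beta_cf)$ on $\cT$ for some $\beta_c\in L_2(P)$. In that case $\cF(c)=P\beta_c^2$.

\begin{lemma}[Information identity]\label{lem:info}
The parameter $\theta$ is the only $c\in\R^{2d}$ with $P(\partial_cf-f)=0$ for all $f\in\cT$. For every $a\in\R^{2d}$,
\begin{equation}\label{eq:I}
I(a):=\sup_{f\in\cT}\big\{2P\partial_af-P(\partial_\theta f-f)^2\big\}=\cF(\bar a),\qquad
\bar a_j:=\Big(a_j^\gamma,\ \frac{a_j^\sigma+\sigma_ja_j^\gamma}{1+\gamma_j}\Big).
\end{equation}
If $I(a)<\infty$, then also $\cF(a)<\infty$.
\end{lemma}

In particular, $I$ is a positive definite quadratic form on the subspace $H_0=\{a\in H:I(a)<\infty\}$. Its inverse is the symmetric positive semidefinite operator $V$ on $H$ given by
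\[
v^\top Vv=\sup_{a\in H}\{2v^\top a-I(a)\}.
\]
Let $\cU_k(C)$ be the set of pairs $(\theta',P')$ with $\theta'\in\Theta$, $P'\in\cP_{\theta'}$, $P'(\#x)^4\le C$ and $|\theta'-\theta|+h(P',P)\le C/\sqrt k$. A loss $\ell\ge0$ is \emph{subconvex} if its sublevel sets are closed, convex and symmetric.

\begin{theorem}[Lower bound]\label{thm:lower}
For every sequence of estimators $\check\theta_k$ based on $k$ iid episodes and every subconvex loss $\ell$,
\[
\lim_{C\to\infty}\liminf_{k\to\infty}\sup_{(\theta',P')\in\cU_k(C)}\E_{P'}\,\ell\big(\sqrt k(\check\theta_k-\theta')\big)\ \ge\ \E\,\ell\big(\cN(0,V)\big).
\]
\end{theorem}

\subsection{Minimum Distance Estimation}

The equations $P\partial_\theta f=Pf$ are linear in $\theta$, so they can be fitted by least squares. For a function $g$ on $[0,\infty)^K$, put $\|g\|_*=|K|(\sup|g|+\operatorname{Lip}g)$. In each $\mathcal G_K$, choose a sequence that is dense for the norm $\sup|g|+\sup(1+|x|)|\nabla g|$. Enumerate all these functions as $g_1,g_2,\dots$, and multiply them by positive constants so that
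\[
\sum_i\Big(\|g_i\|_*^2+\sup_{|c|\le1}\|\partial_cg_i\|_*^2\Big)<\infty .
\]
This choice is made once and does not depend on $P$. Define $F(x)=(f_{g_i}(x))_{i\le k}$ and the linear map $G(x):H\to\R^k$ by $G(x)c=(\partial_cf_{g_i}(x))_{i\le k}$. Put $Z_c=Gc-F$.

Given episodes $X_1,\dots,X_k$, let $\hat F$ and $\hat G$ be the sample means of $F$ and $G$. Let $\tilde\theta$ minimize $|\hat Gc-\hat F|$ over $H$, and let $\hat\Sigma$ be the sample mean of $Z_{\tilde\theta}Z_{\tilde\theta}^\top$. With $\lambda=1/\log k$, our estimator minimizes $|(\hat\Sigma+\lambda)^{-1/2}(\hat Gc-\hat F)|$ over $H$. Explicitly,
\begin{equation}\label{eq:est}
\hat\theta_k=\hat V\hat G^\top(\hat\Sigma+\lambda)^{-1}\hat F,\qquad \hat V=\big(\hat G^\top(\hat\Sigma+\lambda)^{-1}\hat G\big)^{-1}.
\end{equation}
The inverse exists with probability tending to one; otherwise, put $\hat\theta_k=0$.

The data need to follow the model only approximately. Let $\Delta(Q,P)=\sup|Qb-Pb|$, where $b$ ranges over all $f_g$ and $f_gf_{g'}$ with $g(0)=g'(0)=0$ and $\|g\|_*,\|g'\|_*\le1$.

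\begin{condition}\label{cond}
The episodes $X_1,\dots,X_k$ are iid with law $Q_k$, where $\sup_kQ_k(\#x)^4<\infty$. There are $\theta_k\in\Theta$ and $P_k\in\cP_{\theta_k}$ such that
\[
\Delta(Q_k,P)=O\big((\log k)^{-2}\big),\qquad \Delta(Q_k,P_k)=o\big((k\log k)^{-1/2}\big).
\]
\end{condition}

The last requirement makes the bias negligible. For one-day episodes, $\Delta$ is at most a multiple of the bounded Lipschitz distance. With independent days, every distribution in the domain of attraction of $P$ therefore satisfies Condition~\ref{cond} if $k$ grows slowly enough with the sample size.

\begin{theorem}[Asymptotic distribution]\label{thm:upper}
Under Condition~\ref{cond},
\[
\sqrt k(\hat\theta_k-\theta_k)\xrightarrow{\mathcal D}\cN(0,V),\qquad \hat V\xrightarrow{\mathbb P}V.
\]
Condition~\ref{cond} holds along every sequence $(\theta_k,Q_k)\in\cU_k(C)$. Hence $\hat\theta_k$ gives equality in Theorem~\ref{thm:lower} for every bounded continuous subconvex loss.
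\end{theorem}

\begin{remark}[Time series]
Cut a stationary series with $\beta$-mixing coefficients $\beta_{\rm mix}(\cdot)$ into $b$ blocks of equal length, separated by gaps of $l$ days. The joint law of the blocks is within $b\,\beta_{\rm mix}(l)$ of the product law in total variation \citep{Eberlein}. Under the product law, the number of blocks with an exceedance is binomial, with mean $k$ say. Given that number, these blocks are iid episodes. Theorem~\ref{thm:upper} therefore applies if $b\,\beta_{\rm mix}(l)\to0$, $k\to\infty$, and the law of such a block satisfies Condition~\ref{cond}.
\end{remark}

\begin{remark}[On the choice of units]
Suppose that the $g_i$ are evaluated at $(x_{t,j}/r_j)$. The error bounds in the proof are uniform for $r$ in compact subsets of $(0,\infty)^d$. So is the monotone limit $V_k\downarrow V$ used there, by Dini's theorem. The units thus only need to be of the right order, and they can be computed from $o(k)$ episodes that are then discarded.
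\end{remark}

\section{Application to the Challenge Targets}\label{sec:appl}

The challenge events use the same level at all sites. We therefore take a common threshold and common margins, identify $\theta$ with $(\gamma,\sigma)$, and write $S_\theta$ for the GPD survival function. Let $X\sim P$. Its largest entry $M$ follows $\mathrm{GPD}(\theta)$, so $Y=\varphi^{-1}(M)$ is standard exponential. Let
\[
\cI=\sup_{f\in\cT}\Big\{2\,\E\sum_{t,j}X_{t,j}\frac{\partial f}{\partial x_{t,j}}(X)-\E f(X)^2\Big\}
\]
be the Fisher information of the scale family $(e^zX)_{z\in\R}$. The dependence enters the bound only through this number.

\begin{theorem}[Optimal variance]\label{thm:common}
For common margins, with $1/\infty=0$,
\[
V=\begin{pmatrix}\gamma^2&\gamma\sigma\\ \gamma\sigma&\sigma^2\end{pmatrix}+\frac1{\cI}\begin{pmatrix}1&-\sigma\\-\sigma&\sigma^2\end{pmatrix}.
\]
Moreover, $\cI\ge1/(1+2\gamma)$, that is, $\gamma^2+1/\cI\le(1+\gamma)^2$. Equality holds if and only if almost surely all non-zero entries of $X$ are equal.
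\end{theorem}

The optimal variance thus lies between that of the univariate MLE and $\gamma^2$. For $\gamma>0$, the latter is the variance of the Hill estimator, which treats $\sigma/\gamma$ as known.

\subsection{Projection estimators}

Let $N(x)$ depend only on which entries of $x$ are non-zero, with $0\le N(x)\le C\#x$. Its \emph{count curve} is $N_q=N((X-q)_+)$, $q\ge0$. We assume $\rho:=\E N_0>0$. The order statistic and run targets (P2), (P3) and (C1)--(C3) of \citet{BH} have this form; $N_q$ need not be monotone in $q$. Threshold stability gives
\begin{equation}\label{eq:count}
\E[N_{\varphi(y)}\,b(Y)]=e^{-y}\,\E[N_0\,b(Y+y)]\qquad\text{whenever }\E b(Y)^2<\infty.
\end{equation}
In particular $\E N_q=\rho S_\theta(q)$, which is the basis of the projection method.

We call $\check\gamma$ a \emph{count curve estimator} if it is asymptotically linear with influence function $\psi=\int N_q\,\alpha(\mathrm dq)$, where the signed measure $\alpha$ satisfies
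\begin{equation}\label{eq:fisher}
\int S_\theta^{1/2}\diff|\alpha|<\infty,\qquad \int\nabla_{(\rho,\gamma,\sigma)}\{\rho S_\theta(q)\}\,\alpha(\mathrm dq)=(0,1,0)^\top .
\end{equation}
The second requirement says that, to first order, the fit returns the correct shape for exact GPD curves. The linearizations of the two- and three-parameter $L_2$ fits ($\gamma<1$) are of this form. So are those of the MLE based on cluster maxima, on one site, or on all exceedances.

\begin{theorem}[Bound for projections]\label{thm:barrier}
Every count curve estimator has asymptotic variance at least $(1+\gamma)^2$. The same holds for every linear combination, with weights summing to one, of such estimators computed from different count curves.
\end{theorem}

The proof uses only \eqref{eq:count} and $0\le N_q\le C\#(X-q)_+$. It therefore also covers the sum target (P1), written as a spatial mean, when the uncensored episodes are threshold stable.

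\begin{corollary}[Extrapolation]\label{cor:extra}
Let $\gamma\ge0$ and $q_k\to\infty$, with $w_k:=\frac{\partial}{\partial\gamma}\log S_\theta(q_k)=o(\sqrt k)$. Estimate the target $\mathrm T_k=\E N_{q_k}$ by $\hat{\mathrm T}_k=S_{\hat\theta_k}(q_k)\,k^{-1}\sum_iN(X_i)$. Along every sequence of laws in $\cU_k(C)$,
\[
\frac{\sqrt k}{w_k}\log\frac{\hat{\mathrm T}_k}{\mathrm T_k}\xrightarrow{\mathcal D}\cN\big(0,\gamma^2+1/\cI\big).
\]
This limit is optimal in the sense of Theorem~\ref{thm:lower}. If $\gamma$ is instead estimated as in Theorem~\ref{thm:barrier}, and $\rho,\sigma$ at rate $\sqrt k$, then the limiting variance under $P$ is at least $(1+\gamma)^2$.
\end{corollary}

\subsection{On the size of the loss}

\begin{example}[Max-linear models]\label{ex:ml}
Consider $\xi_{t,j}=\max_lA_{jl}Z_{t,l}$ with iid Fr\'echet factors, as in \citet[Example 2]{BH}. If some column of $A$ has two different positive entries, then $\cI=\infty$. Projection then inflates the variance by a factor of at least $(1+\gamma)^2/\gamma^2$, which is $36$ at $\gamma=0.2$.
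\end{example}

\begin{example}[H\"usler--Reiss models]\label{ex:hr}
Let $W\in\R^d$ be centered Gaussian with unit variances and a non-singular covariance matrix. For $\eta>0$, define a law of one-day episodes by
\[
P_\eta f\ \propto\ \int_\R e^{-y}\,\E f\big((\varphi((y+\eta W_j)_+))_{j\in[d]}\big)\diff y .
\]
As $\eta\to0$, the sites become completely dependent. Nevertheless, the optimal variance for the shape at site $1$ satisfies
\[
\limsup_{\eta\to0}V_{\gamma_1\gamma_1}\le\gamma^2+\frac{1+2\gamma}{2d-1}.
\]
This holds even for $H=\R^{2d}$, that is, without assuming any relation between the margins. For $d=25$, the right-hand side is smaller than $(1+\gamma)^2$ by a factor of $21$ at $\gamma=0.2$ and of $49$ at $\gamma=0$.
\end{example}

\section{Conclusion}

We have determined how accurately the marginal tail parameters can be estimated from multivariate and serially dependent exceedances without a dependence model. Univariate projection can be efficient only if all excesses within an episode are equal. Otherwise it loses information, and at $\gamma=0$ the loss can grow linearly with the number of sites. The information is recovered by minimum distance estimation, once the distance measures departure from threshold stability.

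These are asymptotic comparisons at a given threshold with negligible bias. Condition~\ref{cond} concerns the joint law of an episode, whereas a projection needs only its own count curve to be close to a GPD. Projection may thus remain preferable when the dependence converges slowly. Targets with $\rho=0$, which arise under asymptotic independence, are not covered by Section~\ref{sec:appl}. We make no claim about finite samples, where the choice of the $g_i$ will matter.

\appendix
\section{Proofs for Section \ref{sec:meth}}

Every $f\in\cT$ satisfies $|f|\le C\#x$, which justifies the differentiations under the integral below. Since $g\in\mathcal G_K$ is constant in each coordinate near zero, $\cT$ is closed under $\partial_c$, under dilations, and under composition with any $D^{\theta'}_y$.

\begin{lemma}\label{lem:det}
A signed measure $n$ on $\bS$ with $\int\#x\diff|n|<\infty$ that annihilates $\cT$ is zero. In particular, $\cT$ is dense in $L_2(P)$.
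\end{lemma}

\begin{proof}
Represent episodes by arrays that begin on day $0$, and let $\bar n$ be the sum of all time shifts of $n$. It has finite variation on $\{x_K\ne0\}$, and $\int g(x_K)\diff\bar n=nf_g=0$ for $g\in\mathcal G_K$. By Stone--Weierstrass, $\mathcal G_K$ is dense in $C_0([0,\infty)^K\setminus\{0\})$. So $\bar n$ vanishes on the cylinder subsets of $\{x_{0,\cdot}\ne0\}$, and hence on all its measurable subsets. Finally, $n$ is the restriction of $\bar n$ to arrays that begin on day $0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}]
Define a linear map $B$ by $(Bc)_j=(0,\gamma_jc_j^\sigma-\sigma_jc_j^\gamma)$. Direct computation gives $B\theta=0$, $(1+B)\bar a=a$, and
\[
\partial_c\partial_\theta-\partial_\theta\partial_c=\partial_{Bc},\qquad
\partial_c(f\circ D_y)=(\partial_{e^{-yB}c}f)\circ D_y,\qquad
\frac{\mathrm d}{\mathrm dy}f\circ D_y=-\partial_\theta(f\circ D_y).
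\]
Differentiating $R_yP=P$ on $f$ and on $f^2$ yields $P\partial_\theta f=Pf$ and $2P(f\partial_\theta f)=Pf^2$.

For uniqueness, suppose that $P\partial_af=0$ on $\cT$. By threshold stability, the mean measure of the non-zero entries at site $j$ is a positive multiple of $\mathrm{GPD}(\gamma_j,\sigma_j)$, whose density we call $p_j$. Taking $f=\sum_tg(x_{t,j})$ shows that $(a_j^\sigma+a_j^\gamma x)p_j(x)$ is constant on the support. It tends to zero at the right endpoint, so $a_j=0$.

The identities above give $P(\partial_\theta f-f)^2=P(\partial_\theta f)^2$ and $P\partial_{\bar a}\partial_\theta f=P\partial_{\bar a}f+P\partial_{B\bar a}f=P\partial_af$. Therefore
\[
I(a)=\sup_{g\in\partial_\theta\cT}\{2P\partial_{\bar a}g-Pg^2\}\le\cF(\bar a).
\]
Conversely, let $g\in\cT$. Then $f=\int_0^Lg\circ D_y\diff y$ lies in $\cT$ and $\partial_\theta f=g-g\circ D_L$. As $L\to\infty$, both $P(g\circ D_L)^2=e^{-L}Pg^2$ and $P\partial_{\bar a}(g\circ D_L)=P\partial_{e^{-L(1+B)}\bar a}\,g$ tend to zero, because the eigenvalues $1$ and $1+\gamma_j$ of $1+B$ are positive. This proves \eqref{eq:I}.

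Finally, $P\partial_{e^{-yB}c}f=e^yP\partial_c(f\circ D_y)$ gives $\cF(e^{-yB}c)\le e^y\cF(c)$. The subspace $\{\cF<\infty\}$ is thus invariant under $B$. If it contains $\bar a$, it contains $a=(1+B)\bar a$.
\end{proof}

Write $A=\partial_\theta-1$. For $a\in H_0$, the Riesz theorem gives a unique $s_a$ in the closure of $A\cT$ in $L_2(P)$ such that
\begin{equation}\label{eq:score}
P(s_aAf)=-P\partial_af\qquad(f\in\cT).
\end{equation}
It is linear in $a$ and satisfies $Ps_a=0$ and $Ps_a^2=I(a)$. We must show that $s_a$ is the score of a path inside the model. The next lemma reduces this to finding a path that is almost threshold stable. We use that $h^2$ is homogeneous and subadditive in the pair of measures, and that it does not increase under Markov kernels or restrictions. In particular, $h(R_ym,R_ym')\le e^{y/2}h(m,m')$.

\begin{lemma}[Stability]\label{lem:stab}
For every parameter and every finite measure $m$ on $\bS$, there is a finite measure $m^*$ with $R_ym^*=m^*$ for all $y\ge0$ and
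\[
h^2(m,m^*)\le C\Big\{h^2(R_1m,m)+\int_0^1h^2(R_ym,m)\diff y\Big\},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $m_0$ be the restriction of $m$ to $\{D_1x=0\}$. Disintegrating the remainder along $D_1$ gives a Markov kernel $\mathsf K$ with $m=m_0+e^{-1}\mathsf KR_1m$. The map $D_1$ has a measurable right inverse, which sends each non-zero entry $z$ to $e^{\gamma_j}z+\varphi_j(1)$. Using it on the exceptional set, we may assume that $\mathsf K(z,\{D_1x=z\})=1$ for \emph{every} $z\in\bS$. Then $e^{-1}R_1\mathsf K$ is the identity.

The finite measure $m'=\sum_{i\ge0}e^{-i}\mathsf K^im_0$ satisfies $m'=m_0+e^{-1}\mathsf Km'$, and hence $R_1m'=m'$. Comparing the equations for $m$ and $m'$,
\[
h(m,m')\le e^{-1/2}h(R_1m,m')\le e^{-1/2}\{h(R_1m,m)+h(m,m')\}.
\]
So $h(m,m')\le2h(R_1m,m)$. Since $y\mapsto R_ym'$ has period one, $m^*=\int_0^1R_ym'\diff y$ is invariant. By convexity, $h^2(m^*,m)\le\int_0^1h^2(R_ym',m)\diff y$. It remains to use $h(R_ym',m)\le e^{1/2}h(m',m)+h(R_ym,m)$.
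\end{proof}

\begin{lemma}[Least favorable paths]\label{lem:path}
Let $a\in H_0$ and $\eps=k^{-1/2}$. For large $k$, there are $P_{k,a}\in\cP_{\theta+\eps a}$ such that
\[
h\big(P_{k,a},(1+\eps s_a/2)^2P\big)=o(\eps),\qquad\sup_kP_{k,a}(\#x)^4<\infty.
\]
\end{lemma}

\begin{proof}
Write $s=s_a$ and $m_\eps=(1+\eps s/2)^2P$, and let $D^\eps_y,R^\eps_y$ belong to the parameter $\theta+\eps a$. By Lemma~\ref{lem:info}, $\beta=\beta_a\in L_2(P)$ exists. Let $y\in[0,1]$.

\emph{Step 1: an exact formula.} For $f\in\cT$,
\[
\frac{\mathrm d}{\mathrm dy}(R^\eps_yP)f=e^yP\big[(1-\partial_\theta-\eps\partial_a)(f\circ D_y^\eps)\big]=-\eps\,R^\eps_y(\beta P)f .
\]
By Lemma~\ref{lem:det}, $R_y^\eps P=P-\eps\int_0^yR^\eps_z(\beta P)\diff z$. Choose a finite measure $\mu$ that dominates $P$ and the countably many measures $\int_0^1R_z^\eps P\diff z$. Since $R_z^\eps(\beta P)\ll R^\eps_zP$, it dominates every $R^\eps_yP$. Let $p$ and $p_y^\eps$ be the $\mu$-densities of $P$ and $R^\eps_yP$. Define $T^\eps_y:L_2(P)\to L_2(\mu)$ by
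\[
T_y^\eps g=(p_y^\eps)^{-1/2}\,\frac{\mathrm dR^\eps_y(gP)}{\mathrm d\mu}=\E_P[g\mid D^\eps_yX=\cdot\,]\,\sqrt{p_y^\eps},\qquad 0/0=0.
\]
Its norm is at most $e^{1/2}$. With jointly measurable versions, $y\mapsto p^\eps_y(x)$ is absolutely continuous with derivative $-\eps\sqrt{p_y^\eps}\,T_y^\eps\beta$. Applying the chain rule to $\sqrt{p_y^\eps+\delta}$ and letting $\delta\downarrow0$ gives
\begin{equation}\label{eq:root}
\sqrt{p^\eps_y}=\sqrt p-\frac\eps2\int_0^yT^\eps_z\beta\diff z .
\end{equation}

\emph{Step 2: $T_y^\eps g\to T^0_yg$ for every $g\in L_2(P)$ and $y>0$.} Let $\cT_b$ consist of the truncations $(-C)\vee f\wedge C$ with $f\in\cT$ and $C>0$. It is dense in $L_2(P)$. For $f\in\cT_b$, the map $(\eps,y)\mapsto f\circ D_y^\eps$ is continuous in $L_2(P)$ by dominated convergence. Hence $U_yf=e^{y/2}f\circ D^0_y$ is a strongly continuous semigroup of isometries of $L_2(P)$. Its adjoint is then strongly continuous, and so is the projection $\Pi_y=U_yU_y^*$ onto the range of $U_y$.

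For $f\in\cT_b$, \eqref{eq:root} gives
\[
T^\eps_y(f\circ D_y^\eps)=f\sqrt{p_y^\eps}\to f\sqrt p=T_y^0(f\circ D_y^0).
\]
By the norm bound, the claim follows on the range of $U_y$. Now let $\Pi_yg=0$, so that $T^0_yg=0$, and fix $z<y$. For small $\eps$, the censoring levels of $D_y^\eps$ exceed those of $D_z^0$. Then $f\circ D_y^\eps$ lies in the range of $U_z$ for every bounded measurable $f$, and so $T_y^\eps g=T_y^\eps\Pi_zg$. Thus $\limsup\|T^\eps_yg\|\le e^{1/2}\|\Pi_zg\|$, which tends to zero as $z\uparrow y$.

\emph{Step 3: $m_\eps$ is almost invariant.} The square root $r^\eps_y$ of the density of $R^\eps_ym_\eps$ satisfies
\[
r_y^\eps=\sqrt{p^\eps_y}+\tfrac\eps2T_y^\eps s+o(\eps)\quad\text{in }L_2(\mu),\text{ uniformly in }y.
\]
For bounded $s$, this follows by expanding $\E_P[(1+\eps s/2)^2\mid D_y^\eps X]^{1/2}$. It extends to $s\in L_2(P)$ because $r_y^\eps$ and $\frac\eps2T^\eps_ys$ are both Lipschitz in $s$ with constant $\eps$.

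By \eqref{eq:score}, $\frac{\mathrm d}{\mathrm dy}R^0_y(sP)f=-e^yP[sA(f\circ D^0_y)]=R^0_y(\beta P)f$ for $f\in\cT$. Lemma~\ref{lem:det} and $p_z^0=p$ turn this into
\[
T^0_ys-\int_0^yT_z^0\beta\diff z=s\sqrt p .
\]
Together with \eqref{eq:root} and Step 2, we obtain $r^\eps_y=(1+\eps s/2)\sqrt p+o(\eps)$ for each $y$. The remainder is $O(\eps)$ uniformly in $y$. As $r^\eps_y\ge0$, the same bounds hold for $h(R^\eps_ym_\eps,m_\eps)$. Lemma~\ref{lem:stab} and dominated convergence now give an $R^\eps$-invariant measure $m^*$ with $h(m^*,m_\eps)=o(\eps)$.

\emph{Step 4: moments.} Call $\inf\{y:(D_y^\eps x)_{t,j}=0\}$ the height of an entry, and put $L=\lceil\eps^{-1/2}\rceil$. Let $\pi$ set to zero all entries whose height does not exceed the $(L+1)$th largest height. The map $D_y^\eps$ sends a height $w$ to $(w-y)_+$, so it commutes with $\pi$. Hence the image of $m^*$ under $\pi$, restricted to $\bS$, is invariant. It is supported on $\{\#x\le L\}$, and $\pi$ is the identity there. Moreover,
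\[
m^*(\#x>L)\le2m_\eps(\#x>L)+o(\eps^2)\le4P(\#x>L)+\eps^2P(s^2;\#x>L)+o(\eps^2)=o(\eps^2).
\]
The image is therefore within $o(\eps)$ of $m_\eps$ in $h$, and its mass is $1+o(\eps)$. Let $P_{k,a}$ be its normalization. Then $P_{k,a}(\#x)^4\le2P(\#x)^4+2L^4h^2(P_{k,a},P)=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma~\ref{lem:path}, the sequences $P_{k,a}$ are differentiable in quadratic mean at $P$ with score $s_a$. Under $P$, this implies
\[
\sum_{i=1}^k\log\frac{\mathrm dP_{k,a}}{\mathrm dP}(X_i)=\frac1{\sqrt k}\sum_{i=1}^ks_a(X_i)-\frac12I(a)+o_{\mathbb P}(1),
\]
see \citet[Lemma 3.10.11]{VW}. The experiments indexed by $a\in H_0$ are thus locally asymptotically normal with information $I$, and their parameter is $\theta+a/\sqrt k$. By the local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW}, the supremum over finite subsets of $H_0$ of the limit inferior of the maximal risk is at least $\E\ell(\cN(0,V))$. The laws indexed by any finite subset eventually lie in $\cU_k(C)$ for some $C$.
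\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\bar G=PG$ and $\Sigma=PZ_\theta Z_\theta^\top$. By the choice of the $g_i$, the statements of Lemma~\ref{lem:info} remain true with $\cT$ replaced by the span of the $f_{g_i}$. In particular, the smallest singular value of $\bar G$ is bounded away from zero for large $k$. Let
\[
W=(\Sigma+\lambda)^{-1/2},\qquad V_k=(\bar G^\top W^2\bar G)^{-1},\qquad L_k=V_k\bar G^\top W^2 .
\]

\emph{Step 1: the limiting variance.} For $a\in H$,
\[
a^\top V_k^{-1}a=\sup_{b\in\R^k}\{2b^\top\bar Ga-b^\top\Sigma b-\lambda|b|^2\}\ \uparrow\ I(a).
\]
The continuous functions $a\mapsto2v^\top a-a^\top V_k^{-1}a$ decrease in $k$ and have compact superlevel sets. Their maxima therefore converge to the maximum of the limit, which means $V_k\downarrow V$. Since $L_k\bar G=\mathrm{Id}$, the choice $b=L_k^\top v$ gives $I(a)\ge2v^\top a-v^\top L_k\Sigma L_k^\top v$ for all $a\in H$. Hence
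\[
V\le L_k\Sigma L_k^\top\le L_k(\Sigma+\lambda)L_k^\top=V_k .
\]
So $L_k\Sigma L_k^\top\to V$ and $\|L_k\|=O(\lambda^{-1/2})$.

\emph{Step 2: linearization.} We have $|F|+\|G\|\le C\#x$ uniformly in $k$. The sample means of $F$, $G$ and their tensor products therefore differ from their $Q_k$-means by $O_{\mathbb P}(k^{-1/2})$ in Frobenius norm. By the summability condition on the $g_i$, their means under $Q_k$, $P_k$ and $P$ differ by $O(\lambda^2)$. Since $PZ_\theta=0=P_kZ_{\theta_k}$, it follows that
\[
|\theta_k-\theta|+|\tilde\theta-\theta|+\|\hat G-\bar G\|+\|\hat\Sigma-\Sigma\|=O_{\mathbb P}(\lambda^2).
\]
The map $J=W\bar GV_k^{1/2}$ is an isometry, and $\|W\|\le\lambda^{-1/2}$. Thus
\[
W(\hat\Sigma+\lambda)W=\mathrm{Id}+O_{\mathbb P}(\lambda),\qquad W\hat GV_k^{1/2}=J+O_{\mathbb P}(\lambda).
\]
Insert these in \eqref{eq:est}, and write $\bar Z=\hat G\theta_k-\hat F$. We get $\hat V=V_k+O_{\mathbb P}(\lambda)$ and
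\[
\hat\theta_k-\theta_k=-V_k^{1/2}\{J^\top+O_{\mathbb P}(\lambda)\}W\bar Z=-L_k\bar Z+O_{\mathbb P}(\lambda^{1/2}|\bar Z|).
\]

\emph{Step 3: normality.} Condition~\ref{cond} gives $\sqrt k\,|Q_kZ_{\theta_k}|=o(\lambda^{1/2})$. Hence $\sqrt k|\bar Z|=O_{\mathbb P}(1)$, and the remainder above is negligible. The mean of $\sqrt kL_k\bar Z$ tends to zero, and its covariance is $L_k\Sigma L_k^\top+O(\lambda)\to V$. Lyapunov's condition holds because $Q_k|L_kZ_{\theta_k}|^4/k=O(\lambda^{-2}/k)$.

For the last assertion, take $P_k=Q_k$. By Cauchy--Schwarz,
\[
\Delta(Q_k,P)\le\int(\#x)^2\diff|Q_k-P|\le h(Q_k,P)\{2Q_k(\#x)^4+2P(\#x)^4\}^{1/2}=O(k^{-1/2}).\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:appl}}

Put $\tau(y)=(1-e^{-\gamma y})/\gamma$ and $\Lambda(y)=\int_0^y\tau=(y-\tau(y))/\gamma$. At $q=\varphi(y)$,
\begin{equation}\label{eq:grad}
\nabla_{(\gamma,\sigma)}\log S_\theta(q)=\big(\Lambda(y),\tau(y)/\sigma\big)^\top .
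\end{equation}
For standard exponential $Y$, elementary integration gives $\E\tau(Y)=\E\Lambda(Y)=1/(1+\gamma)$ and
\begin{equation}\label{eq:cov}
\operatorname{Cov}\begin{pmatrix}\Lambda(Y)\\ \tau(Y)\end{pmatrix}=\frac1{(1+\gamma)^2(1+2\gamma)}\begin{pmatrix}5+2\gamma&2\\2&1\end{pmatrix}.
\end{equation}
The score of the GPD for $\log\sigma$ is $\beta_0(M)=(1+\gamma)\tau(Y)-1$. Its variance is $1/(1+2\gamma)$.

\begin{proof}[Proof of Theorem \ref{thm:common}]
Let $\mathsf e=(1,0)$, so that $\cI=\cF(\mathsf e)$. Every direction can be written as $a=\omega(\gamma,\sigma)+\kappa(1,-\sigma)$, and then $\bar a=\omega\theta+\kappa\mathsf e$. Note that $\beta_\theta=1$. If $\cI=\infty$, then $I(a)$ is infinite for $\kappa\ne0$ and equals $\omega^2$ otherwise, which gives the formula for $V$.

Let $\cI<\infty$ and $\beta=\beta_{\mathsf e}$. For $f\in\cT$,
\begin{equation}\label{eq:dil}
\E f(e^zX)-\E f(X)=\int_0^z\E[\beta(X)f(e^wX)]\diff w .
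\end{equation}
By Lemma~\ref{lem:det}, this holds for all bounded measurable $f$ on $\bS$. The choice $f=1$ gives $P\beta=0$. Hence $I(a)=\omega^2+\kappa^2\cI$, which again gives the formula for $V$. Taking for $f$ smooth functions of $M$ gives $\E[\beta\mid M]=\beta_0(M)$. So $\cI\ge1/(1+2\gamma)$, with equality if and only if $\beta=\beta_0(M)$.

Suppose that $\beta=\beta_0(M)$. For a measurable set $\Gamma$, apply \eqref{eq:dil} to $f=b(M)1\{X/M\in\Gamma\}$ with $b$ smooth and compactly supported. It shows that the measure $\mathbb P(M\in\cdot\,,X/M\in\Gamma)$ solves $(m\nu)'=-\beta_0\nu$ in the distributional sense, on the interior of the support of $M$. The solutions are the multiples of the law of $M$. Thus $X/M$, and with it $\#X$, is independent of $M$. Together with threshold stability, this gives
\[
\E[\#X\mid Y>y]=\E\#X=\E[\#D_yX\mid Y>y].
\]
Since $\#D_yX\le\#X$, the two are almost surely equal on $\{Y>y\}$, for all rational $y>0$. Hence all non-zero entries equal $M$.

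Conversely, suppose that all non-zero entries equal $M$. Then $D_y$ leaves $X/M$ unchanged on $\{Y>y\}$. By threshold stability, $X/M$ is independent of $M$. Integration by parts in $M$ gives $\beta_{\mathsf e}=\beta_0(M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Let $b=\Lambda-2\tau+1/(1+\gamma)$. By \eqref{eq:cov}, $\E b(Y)^2=(1+\gamma)^{-2}$. The identities
\[
\tau(z+y)=\tau(z)+e^{-\gamma z}\tau(y),\qquad\Lambda(z+y)=\Lambda(z)+\Lambda(y)+\tau(z)\tau(y)
\]
and \eqref{eq:count} show that $\E[N_{\varphi(y)}b(Y)]=e^{-y}\{\rho\Lambda(y)+c_1\tau(y)+c_2\}$ for some constants $c_1,c_2$. By \eqref{eq:grad}, this is the $\gamma$-derivative of $\rho S_\theta$ plus a combination of its other two derivatives. Since $\E N_q^2\le CS_\theta(q)$, Fubini's theorem and \eqref{eq:fisher} give $\E\psi=0$ and $\E[\psi\,b(Y)]=1$. Both equations are preserved by linear combinations with weights summing to one. Cauchy--Schwarz yields $\E\psi^2\ge(1+\gamma)^2$.
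\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:extra}]
Let $y_k=\varphi^{-1}(q_k)$, so that $w_k=\Lambda(y_k)\to\infty$. Uniformly for $\theta'=\theta+O(k^{-1/2})$, \eqref{eq:grad} gives
\[
\nabla\log S_{\theta'}(q_k)=w_k\{(1,0)^\top+o(1)\}.
\]
Indeed, for $\gamma>0$ the two components are $\sim y_k/\gamma$ and $O(1)$. For $\gamma=0$ we have $\gamma'y_k\to0$, and they are $\sim y_k^2/2$ and $\sim y_k$.

On $\cU_k(C)$, we have $\mathrm T_k=\rho'S_{\theta'}(q_k)$ with $\rho'=P'N=\rho+O(k^{-1/2})$. Therefore
\[
\log\mathrm T_k=\log\{\rho S_\theta(q_k)\}+w_k(\gamma'-\gamma)+o(w_k/\sqrt k).
\]
The same expansion holds in probability for plug-in estimators. The limit laws now follow from Theorems~\ref{thm:upper}, \ref{thm:common} and \ref{thm:barrier}. Along the paths $P_{k,a}$, the parameter $(\sqrt k/w_k)\log\mathrm T_k$ changes by $a^\gamma+o(1)$. The proof of Theorem~\ref{thm:lower} thus gives the optimality.
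\end{proof}

\begin{proof}[Proof for Example \ref{ex:ml}]
Take the unit $\gamma u$, so that $\sigma=1$. If $r=A_{il}/A_{jl}$ is positive, finite and different from one, the limit law $P$ charges the set $\Gamma=\{x_i=rx_j+(r-1)/\gamma\}$. The dilates of $\Gamma$ are pairwise disjoint, so $\mathbb P(e^zX\in\Gamma)=0$ for all but countably many $z$. If $\cI$ were finite, this probability would be continuous in $z$ by \eqref{eq:dil}, a contradiction.
\end{proof}

\begin{proof}[Proof for Example \ref{ex:hr}]
It suffices to treat $\sigma=1$ and $H=\R^{2d}$. Since $\bar a^\gamma=a^\gamma$, we have $V_{\gamma_1\gamma_1}=\sup_c\{2c_1^\gamma-\cF(c)\}$. Parametrize $c$ by $c_1=\omega(\gamma,1)+\kappa(1,0)$ and $c_j=c_1+\eta b_j$ for $j\ge2$. Then $c_1^\gamma=\gamma\omega+\kappa$. Consider
\[
f=\chi(x_1)g(z),\qquad z_j=\frac{x_j-x_1}{\eta(1+\gamma x_1)}\quad(j\ge2),
\]
where $g\in C_c^\infty(\R^{d-1})$ and $\chi$ is smooth with compact support in the interior of the support of the GPD. For small $\eta$, $f$ is a test function, and
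\[
\partial_cf=(c_1^\sigma+c_1^\gamma x_1)\chi'g+\frac{\chi}{1+\gamma x_1}\sum_{j\ge2}(\kappa z_j+b_j^\sigma+b_j^\gamma x_j)\frac{\partial g}{\partial z_j}.
\]
Under $P_\eta$, the pair $(x_1,z)$ converges in law to $(M,Z)$. Here $M\sim\mathrm{GPD}(\gamma,1)$ is independent of $Z=(W_j-W_1)_{j\ge2}\sim\cN(0,\Omega)$. Integration by parts gives $P_\eta\partial_cf\to\E[\beta\,\chi(M)g(Z)]$, where
\[
\beta=\omega+\kappa\beta_0(M)+\frac{\kappa\{Z^\top\Omega^{-1}Z-(d-1)\}}{1+\gamma M}+\frac{\sum_j(b_j^\sigma+b_j^\gamma M)(\Omega^{-1}Z)_j}{1+\gamma M}.
\]
The four terms are orthogonal, and $\E(1+\gamma M)^{-2}=1/(1+2\gamma)$. Hence
\[
\E\beta^2=\omega^2+\kappa^2\,\frac{2d-1}{1+2\gamma}+(\text{a positive definite form in }b).
\]
Approximate $\beta$ in $L_2$, linearly in $(\omega,\kappa,b)$, by finite sums $f$ of products $\chi g$. The quadratic forms $2P_\eta\partial_cf-P_\eta f^2$ in $(\omega,\kappa,b)$ converge to $\E\beta^2-\E(\beta-f)^2$. For every $\delta>0$ and small $\eta$, we thus have $\cF(c)\ge(1-\delta)\E\beta^2$ for all $c$. Maximizing over $(\omega,\kappa,b)$ and letting $\delta\downarrow0$ gives the claim.
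\end{proof}

\section{Efficiency comparison to site-wise MLE}

Multivariate analyses usually fit each margin by maximum likelihood before they turn to the dependence. This first step is efficient only in degenerate cases.

\begin{theorem}\label{thm:mle}
Consider one-day episodes with free margins, $H=\R^{2d}$. The vector of site-wise MLEs has asymptotic covariance $V$ if and only if, for each pair $i\ne j$, either $X_iX_j=0$ almost surely or $X_i/\sigma_i=X_j/\sigma_j$ almost surely. Here $X_j$ is the entry of $X\sim P$ at site $j$.
\end{theorem}

\begin{proof}
Let $Y_j=\varphi_j^{-1}(X_j)$, and let $\tau_j,\Lambda_j$ be defined with $\gamma_j$. Put $L_j=a_j^\gamma\Lambda_j+a_j^\sigma\tau_j/\sigma_j$. In the coordinates $y_j$,
\[
\partial_\theta=\sum_j\frac{\partial}{\partial y_j},\qquad\partial_a=\sum_jL_j'(y_j)\frac{\partial}{\partial y_j},
\]
and the score of site $j$ in direction $a$ is $(L_j-L_j')(Y_j)1\{Y_j>0\}$. Apply \eqref{eq:score} to functions of $Y_j$ and integrate by parts. This gives
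\begin{equation}\label{eq:marg}
\E[s_a\mid Y_j]=(L_j-L_j')(Y_j)+\text{const}\qquad\text{on }\{Y_j>0\}.
\end{equation}
The influence function $\psi$ of the site-wise MLEs therefore satisfies $P(\psi s_a)=a$. Its projection onto $\{s_a:a\in H_0\}$ then has covariance $V$. So the MLEs are efficient if and only if every site-wise score equals some $s_a$.

\emph{Sufficiency.} The sites split into groups. Exactly one group is active in each episode, and its entries are multiples of one GPD variable. A score $s$ of that variable solves \eqref{eq:score} for the corresponding direction $a$. Now $s_a$ is the solution of least norm, and $Ps_a^2\ge Ps^2$ by \eqref{eq:marg}. Hence $s=s_a$.

\emph{Necessity.} Suppose that the MLEs are efficient and that $\mathbb P(Y_1>0,Y_2>0)>0$. By threshold stability, there is a measure $\nu\neq0$ on $\R$ such that, for $y>0$,
\[
\mathbb P(Y_1-Y_2\in\mathrm dw,\ Y_1>0\mid Y_2=y)=1\{w>-y\}\,\nu(\mathrm dw).
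\]
Put $r(y)=\E[\Lambda_1(Y_1)\mid Y_2=y]=\int\Lambda_1((y+w)_+)\,\nu(\mathrm dw)$. Then
\[
r''(y)=\int_{w>-y}e^{-\gamma_1(y+w)}\,\nu(\mathrm dw),
\]
which is positive for large $y$. The score $(\Lambda_1-\Lambda_1')(Y_1)$ equals some $s_a$. By \eqref{eq:marg}, $r-r'$ therefore lies in $\operatorname{span}\{1,\tau_2,\Lambda_2\}$, the solution space of $r'''+\gamma_2r''=0$. The operator $r\mapsto r-r'$ is a bijection of this space, and $\int_0^\infty re^{-y}\diff y<\infty$ excludes a multiple of $e^y$. So $r$ itself lies in the space. On $(0,\infty)$, we obtain
\[
\nu(-\mathrm dy)=(r'''+\gamma_1r'')\diff y=(\gamma_1-\gamma_2)\,r''(y)\diff y .
\]
Hence $\gamma_1\ge\gamma_2$, and by symmetry $\gamma_1=\gamma_2$. The display now gives $\mathbb P(0<Y_1<Y_2)=0$, and by symmetry $\mathbb P(0<Y_2<Y_1)=0$. Thus $\nu$ is a point mass at zero, of size $p\in(0,1]$. By \eqref{eq:marg}, $a_1=(1,0)$ and $a_2=(p,0)$.

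Finally, apply \eqref{eq:score} to $f=\delta\,\chi(Y_1)\,g((Y_1-Y_2)/\delta)$. Here $\chi\in C_c^\infty(0,\infty)$ is non-negative and non-zero, and $g\in C_c^\infty(\R)$ has $g'(0)=1$. As $\delta\downarrow0$, we have $Af\to0$ uniformly, while $\partial_af\to(1-p)\chi(Y_1)\tau_1(Y_1)1\{Y_1=Y_2\}$ boundedly. So $p=1$, which means that $Y_1=Y_2$ whenever $Y_2>0$. By symmetry, $Y_1=Y_2$ almost surely. Since $\gamma_1=\gamma_2$, this says that $X_1/\sigma_1=X_2/\sigma_2$.
\end{proof}

\end{document}
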